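\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Mean-field backward stochastic equations with a one-sided condition in the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scalar mean-field BSDEs with jumps whose driver is continuous and one-sided Lipschitz in $Y$ and, separately, in $\E[Y]$, and Lipschitz in the martingale integrands $(Z,K)$. Under growth and integrability conditions we find three regimes. In finite horizon, no modulus of continuity in $\E[Y]$ is needed if the driver does not depend on $(Z,K)$, or if it is Lipschitz in $(Y,Z)$ and does not depend on $K$. For general drivers with jumps, a concave modulus $\omega$ guarantees uniqueness if and only if $\int_0(x\omega(x))^{-1/2}dx=\infty$. In infinite horizon, with slope at least $-\Lambda$ in $\E[Y]$, discount rates of order $1$, $\log\Lambda$ and $\sqrt\Lambda$ suffice in the three regimes, and examples show that these orders are optimal. An application to optimal consumption is given.
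\end{abstract}

\noindent\textsf{Keywords: Mean-field BSDE; Monotone driver; Infinite horizon; Jumps; Recursive utility; Partial information.\\[4pt]
2020 Mathematics Subject Classification: Primary 60H10; Secondary 93E20, 91B16}

\section{Introduction}

A recursive utility in the sense of \cite{DE} is the solution of a backward stochastic differential equation (BSDE). If every member of a large population also cares about the average utility, one obtains a mean-field BSDE
\begin{equation}\label{bsde}
dY(t)=-g\big(t,Y(t),\E[Y(t)],Z(t),K(t,\cdot)\big)dt+Z(t)dB(t)+\int_{\R_0}K(t,e)\tilde N(dt,de).
\end{equation}
Agram and R{\o}se \cite{AR} optimize such a utility in infinite horizon, for a delayed mean-field cash flow. Unique solvability of (\ref{bsde}) is part of their definition of an admissible control. In their closing example the driver is $-\alpha Y+\beta\E[Y]$ plus a function of consumption, and the adjoint process decays as soon as $\beta<\alpha$. This condition is one-sided: it limits altruism ($\beta>0$) but not envy ($\beta<0$). We ask whether this is an accident of constant coefficients.

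Write $n$ for the variable $\E[Y]$. Suppose that $\partial_yg\le-\alpha$ and $\partial_ng\le\beta$ in the sense of difference quotients, with $\beta\ge0$, and that $g$ is $L$-Lipschitz in $(z,k)$. Under the continuity, growth and integrability conditions of Section 2, the answer has three parts.
\begin{enumerate}
\item If $g$ does not depend on $(z,k)$, as for the recursive utility in \cite{AR}, the equation is uniquely solvable with no modulus of continuity in $n$. In infinite horizon $\alpha>\beta$ suffices, however strong the envy.
\item If $g$ is Lipschitz in $y$ and does not depend on $k$, no modulus in $n$ is needed in finite horizon. In infinite horizon, with $\partial_ng\ge-\Lambda$, the discount rate needed grows like $\log\Lambda$.
\item For general drivers with jumps, a concave modulus $\omega$ in $n$ guarantees uniqueness in finite horizon exactly when $\int_0(x\omega(x))^{-1/2}dx=\infty$. In infinite horizon $\alpha>\beta+L^2/2+L\sqrt{\Lambda/2}$ suffices, and the order $\sqrt\Lambda$ cannot be lowered in general.
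\end{enumerate}

In \cite{BLP}, mean-field BSDEs are solved for Lipschitz drivers, and a comparison theorem is proved for drivers that increase with the mean-field term. Continuous drivers of the increasing kind are treated in \cite{LLZ}, conditions of Osgood type in \cite{JLS,LS}, and monotonicity conditions in \cite{HLL}. For infinite horizon see \cite{AR2,HL}. The uniqueness results that we know require an Osgood modulus in the mean-field term, or a mean-square monotonicity inequality. Our assumptions imply neither, and the mean-square inequality leads to a discount rate linear in $\Lambda$ (Example \ref{ex:mono}). Without a mean-field term, any $\alpha>0$ suffices for bounded data in the Brownian case \cite{BH}.

Our first estimate is in the norm $\max(\E[Y^+],\E[Y^-])$. It is related to the bounds of Levin \cite{Levin} and Engler \cite{Engler} for scalar Volterra equations with negative feedback, and to the $L^1$-contraction principle of \cite{CT}. In the second regime we optimize over a moment exponent, a device due to Yudovich \cite{Yud}.

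\section{Finite horizon mean-field backward equations}

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure on $\R_0=\R\setminus\{0\}$, with L\'evy measure $\nu$ and compensated version $\tilde N$. Let $\{\F_t\}$ be the augmented filtration they generate. We write $v=(z,k)$ and $V=(Z,K)$, with the norm of $\R\times L^2(\nu)$. The driver $g(t,y,n,v)$ is real valued, random and progressively measurable. In particular it may depend on a control and on a delayed forward state, as in \cite{AR}. The following is assumed throughout.

\medskip\noindent\textbf{Assumption (I)} The driver is continuous in $(y,n)$, and there are $\alpha\in\R$, $\beta\ge0$ and $L>0$ such that
\begin{description}
\item[i)] $y\mapsto g(t,y,n,v)+\alpha y$ is nonincreasing;
\item[ii)] $n\mapsto g(t,y,n,v)-\beta n$ is nonincreasing;
\item[iii)] $v\mapsto g(t,y,n,v)$ is $L$-Lipschitz.
\end{description}
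Each of the next three assumptions describes one regime. Here $\phi\in L^2(\Omega\times[0,T])$. A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.

\medskip\noindent\textbf{Assumption (II)} The driver does not depend on $v$, and for each $R$ the process $\phi_R(t):=\sup_{|y|,|n|\le R}|g(t,y,n)|$ is in $L^1(\Omega\times[0,T])$.

\medskip\noindent\textbf{Assumption (III)} The driver does not depend on $k$, the map $y\mapsto g+\alpha y$ is $\ell$-Lipschitz, and $|g(t,0,n,0)|\le\phi(t)(1+|n|)^r$ for some $r\ge1$.

\medskip\noindent\textbf{Assumption (IV)} We have $|g(t,y,0,0)|\le\phi(t)+C|y|$, and for some modulus $\omega$,
\[
g(t,y,n,v)-g(t,y,n',v)\ge-\omega(n-n')\qquad(n\ge n').
\]

An \emph{$L^2$-solution} of (\ref{bsde}) has $Y$ c\`adl\`ag and adapted, $V$ predictable, and $\E[\sup_t|Y|^2+\int_0^T|V|^2dt]<\infty$. Under (II), an \emph{$L^1$-solution} is a c\`adl\`ag adapted integrable process $Y$ such that $g(\cdot,Y,\E[Y])\in L^1(\Omega\times[0,T])$ and $Y+\int_0^\cdot g\,ds$ is a martingale. We use $L^1$-solutions under (II), and $L^2$-solutions under (III) and (IV).

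\begin{example}\label{ex:mono}
Let $A\in\F_{t_0}$ with $0<P(A)<1$, and let $g=-\one_{\{t>t_0\}}\one_An^{1/3}$. Then (I), (II) and (III) hold. For $t>t_0$, the mean-square monotonicity inequality
\[
\E\big[(\xi-\xi')\big(g(t,\xi,\E[\xi])-g(t,\xi',\E[\xi'])\big)\big]\le C\,\E[(\xi-\xi')^2]
\]
fails for every $C$. To see this, take $\xi'=0$ and a small multiple of any bounded $\xi$ with $\E[\xi]>0>\E[\xi\one_A]$. If $n^{1/3}$ is replaced by $\Lambda n$, the best $C$ is a positive multiple of $\Lambda$.
\end{example}

\subsection{Notation for differences}

Put $\rho=\alpha-\beta$. Besides the norms $\|\cdot\|_p$ of $L^p(\Omega)$ we use
\[
\|\xi\|_*:=\max(\E[\xi^+],\E[\xi^-])=\tfrac12\big(\E|\xi|+|\E[\xi]|\big),
\]
which lies between $\frac12\|\xi\|_1$ and $\|\xi\|_1$.

Let $(Y,V)$ solve (\ref{bsde}), and let $(Y',V')$ solve it with some other driver $g'$. With $n=\E[Y]$ and $n'=\E[Y']$, set
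\[
D=Y-Y',\qquad m=\E[D],\qquad F=\|D\|_*,\qquad \Delta=(g-g')(t,Y',n',V').
\]
We suppose that $\Delta$ is integrable on $\Omega\times[0,T]$, and square integrable in the case of $L^2$-solutions. The drift of $D$ is $-h$, where $h=h_1+h_2+h_3+\Delta$ and
\begin{align*}
h_1&=g(t,Y,n,V)-g(t,Y',n,V),\\
h_2&=g(t,Y',n,V)-g(t,Y',n,V'),\\
h_3&=g(t,Y',n,V')-g(t,Y',n',V').
\end{align*}
By \emph{comparing with zero} we mean the choice $(Y',V',g')=0$, for which $D=Y$ and $\Delta=g(t,0,0,0)$.

\subsection{A priori estimates}

\begin{lemma}\label{lem:star}
The function $F$ is continuous and of bounded variation, and
\begin{equation}\label{dF}
-dF\le\big(-\rho F+\|h_2\|_*+\|\Delta\|_*\big)dt.
\end{equation}
In particular, under (II),
\begin{equation}\label{contr}
\|D(t)\|_*\le e^{-\rho(T-t)}\|D(T)\|_*+\int_t^Te^{-\rho(s-t)}\|\Delta(s)\|_*ds.
\end{equation}
\end{lemma}

\begin{proof}
The process $D$ is of class (D) and has no jumps at fixed times, so it is continuous in $L^1$. By the Tanaka--Meyer formula and localization,
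\[
t\mapsto\E[D^+(t)]+\int_0^t\E[\one_{\{D>0\}}h]\,ds
\]
is nondecreasing. Moreover $F=\E[D^+]+m^-$, and $m^-$ is absolutely continuous with derivative $\one_{\{m<0\}}\E[h]$. Hence
\[
-dF\le\E[\zeta h]\,dt,\qquad \zeta:=\one_{\{D>0\}}-\one_{\{m<0\}}.
\]
If $m\ge0$ then $\zeta=\one_{\{D>0\}}$, and if $m<0$ then $\zeta=-\one_{\{D\le0\}}$. In both cases
\[
\zeta D\ge0,\qquad \zeta m\ge0,\qquad \E[\zeta D]=F,\qquad \E[\zeta\xi]\le\|\xi\|_*\quad(\xi\in L^1).
\]
The first two properties let us use i) and ii) at the same time. They give $\zeta h_1\le-\alpha\zeta D$ and $\zeta h_3\le\beta\zeta m\le\beta F$. This proves (\ref{dF}). Under (II) we have $h_2=0$, and (\ref{contr}) follows.
\end{proof}

For $L^2$-solutions put $S=\|D\|_2^2$ and $W=\|V-V'\|_2$. It\^o's formula and (I) give
\begin{equation}\label{dS}
-\dot S\le-W^2-2\alpha S+2LW\sqrt S+2\E[D(h_3+\Delta)].
\end{equation}
Therefore, with $\rho_0=\alpha-L^2/2$,
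\begin{equation}\label{L2}
\|D(t)\|_2\le e^{-\rho_0(T-t)}\|D(T)\|_2+\int_t^Te^{-\rho_0(s-t)}\|h_3+\Delta\|_2\,ds.
\end{equation}
Under (IV) we also have
\begin{equation}\label{Dh3}
\E[Dh_3]\le\beta S+\omega(|m|)(F-|m|).
\end{equation}
Indeed, if $m\ge0$ then $-\omega(m)\le h_3\le\beta m$, while $m\E[D^+]\le S$ and $\E[D^-]=F-m$. The case $m<0$ is symmetric.

The next lemma shows that under (III) the decreasing part of the interaction enters the estimate for $m$ with an exponentially small factor.

\begin{lemma}\label{lem:dual}
Assume (III). Let $q\ge1$, $\gamma=2\beta+3\ell+9qL^2$ and $w=h_3-\beta m$. Then
\begin{multline}\label{dual}
|m(t)|\le\tfrac32e^{(\gamma-\alpha)(T-t)}\|D(T)\|_2\\
+\int_t^Te^{(\gamma-\alpha)(s-t)}\Big(2^{-q}\|w\|_2-\big(L^2+\tfrac\beta2\big)|m|+\tfrac32\|\Delta\|_2\Big)ds.
\end{multline}
\end{lemma}

\begin{proof}
Write $h_1=(a-\alpha)D$ and $h_2=c(Z-Z')$, with progressively measurable $a,c$ such that $|a|\le\ell$ and $|c|\le L$. Let $\theta=\sgn m$, with $\sgn0=0$. By ii), $\theta w=-|w|$. Define $\eta$ on $[t,T]$ by the linear equation
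\[
d\eta=-\gamma\eta\,ds+(\eta+\theta)(a\,ds+c\,dB),\qquad\eta(t)=0.
\]
Let $x=\|\eta\|_{2q}$. By It\^o's formula and H\"older's inequality,
\[
\frac{d}{ds}x^{2q}\le2q\,x^{2q-2}\big(-\gamma x^2+\ell x(1+x)+qL^2(1+x)^2\big).
\]
When $x\ge\frac12$ we have $1+x\le3x$, and the right side is nonpositive. So $x\le\frac12$ on $[t,T]$. Since $(\eta+\theta)w\le(|\eta|-1)|w|\le|\eta|^q|w|$, we obtain
\begin{equation}\label{tail}
\E[(\eta+\theta)w]\le2^{-q}\|w\|_2,\qquad\|\eta+\theta\|_2\le\tfrac32.
\end{equation}

Now consider $G=|m|+\E[\eta D]$. Almost everywhere $\frac{d}{ds}|m|=-\theta\E[h]$, and the product rule gives
\[
\frac{d}{ds}\E[\eta D]=-\gamma\E[\eta D]+\E\big[(\eta+\theta)(aD+c(Z-Z'))\big]-\E[\eta h].
\]
The stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, because $\sup|\eta|$ has all moments. On adding, the terms with $a$ and $c$ cancel:
\[
-\dot G=(\gamma-\alpha)G-\gamma|m|+\E[(\eta+\theta)(w+\beta m+\Delta)].
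\]
We have $G(t)=|m(t)|$, $G(T)\le\frac32\|D(T)\|_2$ and $\gamma-\frac32\beta\ge L^2+\frac\beta2$. Integrating and using (\ref{tail}) proves (\ref{dual}).
\end{proof}

\subsection{Existence and uniqueness}

We use two results on BSDEs without a mean-field term, for drivers $f$ that are continuous and one-sided Lipschitz in $y$ and have $\sup_{|y|\le R}|f(t,y,0)|\in L^1(\Omega\times[0,T])$ for all $R$.
\begin{itemize}
\item If $f$ does not depend on $v$, there is a unique $L^1$-solution for every integrable terminal value \cite[Lemma 2.3, Theorem 2.7]{KR}.
\item If $f$ is Lipschitz in $v$, and $f(\cdot,0,0)$ and the terminal value are square integrable, there is a unique $L^2$-solution, and the usual $L^2$ a priori and stability estimates hold \cite[Lemmas 2, 3, 5, Theorem 1]{KP}.
\end{itemize}

\begin{theorem}\label{thm:finite}
Assume (I), and consider (\ref{bsde}) on $[0,T]$ with $Y(T)=\xi$.
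\begin{description}
\item[(a)] Under (II), there is a unique $L^1$-solution for each $\xi\in L^1(\F_T)$.
\item[(b)] Under (III), there is a unique $L^2$-solution for each $\xi\in L^2(\F_T)$.
\item[(c)] Under (IV), there is an $L^2$-solution for each $\xi\in L^2(\F_T)$. It is unique if
\begin{equation}\label{test}
\int_0^1\frac{dx}{\sqrt{x\,\omega(x)}}=\infty.
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
In case (b) put $u=1/(27rL^2)$. Since $\frac13<\frac12\ln2$, the rate $\gamma$ in Lemma \ref{lem:dual} satisfies
\begin{equation}\label{short}
e^{(\gamma-\alpha)s}\le C\,2^{q/(2r)}\qquad(0\le s\le u),
\end{equation}
with $C$ independent of $q$.

\emph{Step 1: uniqueness.} Let $D(T)=0$ and $\Delta=0$. In case (a), use (\ref{contr}).

In case (b), $w\in L^2(\Omega\times[0,T])$. By (\ref{dual}) and (\ref{short}), $|m(t)|\le C2^{-q/2}$ for $t\ge T-u$ and every $q\ge1$. So $m=0$ there. Then $h_3=0$, and $D=0$ by (\ref{L2}). Finitely many repetitions cover $[0,T]$.

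In case (c), put $U(t)=\int_t^TW\,ds$. By (\ref{dF}), $F\le CU$. By (\ref{dS}) and (\ref{Dh3}), $-\dot S+\frac12W^2\le CS+2F\omega(F)$. Gronwall's inequality and the concavity of $\omega$ now give
\begin{equation}\label{tails}
\int_t^TW^2ds\le C\int_t^TU\omega(U)\,ds\qquad(0\le t\le T).
\end{equation}
For $\varepsilon>0$ the function $\varphi=1/(U\omega(U)+\varepsilon)$ is continuous and nondecreasing. Integrate (\ref{tails}) against the measure $\varphi(0)\delta_0+d\varphi$. This yields $\int_0^T\varphi W^2ds\le CT$. Hence
\[
\int_0^{U(0)}\frac{dx}{\sqrt{x\omega(x)+\varepsilon}}=\int_0^TW\sqrt\varphi\,ds\le\sqrt C\,T.
\]
Let $\varepsilon\to0$. By (\ref{test}), $U(0)=0$, so $W=0$ and $F=0$.

\emph{Step 2: a compact map.} For $n\in C[0,T]$, let $Y^n$ solve the BSDE with driver $g(t,y,n(t),v)$ and terminal value $\xi$. Let $g^n$ be the driver evaluated along this solution, and put $\Gamma n=\E[Y^n]$. We show that $\Gamma$ is continuous and compact on $C[0,T]$. Fix $R$ and let $\sup|n|\le R$.

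In cases (b) and (c), $|g|\le C_R(1+|\phi|+|y|+|v|)$. By the a priori estimates, $g^n$ is bounded in $L^2(\Omega\times[0,T])$, so the functions $\Gamma n$ are bounded and equicontinuous. Continuity of $\Gamma$ follows from the stability estimate and dominated convergence.

In case (a) we may take $\alpha=0$, by passing to $e^{-\alpha t}Y$. Then $\sgn(Y^n)g^n\le\phi_R$, and Tanaka's formula gives
\[
|Y^n(t)|\le\bar Y(t):=\E\Big[|\xi|+\int_0^T\phi_R\,ds\,\Big|\,\F_t\Big].
\]
Where $Y^n\ne0$ we have $|g^n|\le2\phi_R-\sgn(Y^n)g^n$. So for $J\ge R$, Tanaka's formula for $(|Y^n|-J)^+$ gives
\[
\E\int_0^T\one_{\{|Y^n|>J\}}|g^n|\,dt\le\E[(|\xi|-J)^+]+2\,\E\int_0^T\one_{\{\bar Y>J\}}\phi_R\,dt.
\]
The right side does not depend on $n$ and tends to $0$ as $J\to\infty$. On $\{|Y^n|\le J\}$ we have $|g^n|\le\phi_J$. Thus $\{g^n\}$ is uniformly integrable on $\Omega\times[0,T]$, and again the functions $\Gamma n$ are bounded and equicontinuous. If $n_j\to n$, then Tanaka's formula and i) give
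\[
\|Y^{n_j}(t)-Y^n(t)\|_1\le\E\int_0^T\min\big\{|g(s,Y^n,n_j)-g^n|,\ |g^{n_j}|+|g^n|\big\}ds.
\]
This tends to $0$ by Vitali's theorem.

\emph{Step 3: a fixed point.} By Schaefer's fixed point theorem, it suffices to bound the solutions of $n=\tau\Gamma n$ uniformly in $\tau\in[0,1]$. For such $n$, the process $Y=Y^n$ solves (\ref{bsde}) with driver $g(t,y,\tau\,\cdot,v)$. This driver satisfies the same assumptions with the same constants. We compare it with zero.

In case (a) the bound is (\ref{contr}). In case (c) it follows from (\ref{L2}) and Gronwall's inequality, since $|h_3|\le\beta|m|+\omega(|m|)\le C(1+\|D\|_2)$.

In case (b) let $M$ be the maximum of $|m|$ on $[(T-u)^+,T]$. On this interval $\|w\|_2\le(2\|\phi\|_2+\beta)(1+M)^r$. Take $q=r\log_2(2+M)$ in (\ref{dual}). By (\ref{short}),
\[
M\le C(2+M)^{1/2},
\]
where $C$ depends only on $\|Y(T)\|_2$, $T$ and the data in (I) and (III). This bounds $M$, and then (\ref{L2}) bounds $\|Y((T-u)^+)\|_2$. Finitely many repetitions finish the proof.
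\end{proof}

\begin{example}
If $\omega(x)=x(\ln\frac1x)^s$ near $0$, then (\ref{test}) holds exactly for $s\le2$. Osgood's condition $\int_0dx/\omega(x)=\infty$ holds only for $s\le1$.
\end{example}

\section{Infinite horizon mean-field backward equations}

As in \cite{AR}, a solution on $[0,\infty)$ is a process that solves (\ref{bsde}) on every $[0,T]$. Assumptions (II)--(IV) are now required for every $T$. In the second and third regimes we add a bound on the strength of envy.

\medskip\noindent\textbf{Assumption (V)} For some $\Lambda>0$, the map $n\mapsto g(t,y,n,v)+\Lambda n$ is nondecreasing.

\begin{theorem}\label{thm:inf}
Assume (I) and one of the following, which also defines $p$ and $\kappa$:
\begin{description}
\item[(a)] (II) holds, $p=1$ and $\kappa=\alpha-\beta$;
\item[(b)] (III) and (V) hold, $p=2$ and $\kappa=\alpha-2\beta-3\ell-9L^2\log_2(2+\Lambda/L^2)$;
\item[(c)] (IV) and (V) hold, $p=2$ and $\kappa=\alpha-\beta-L^2/2-L\sqrt{\Lambda/2}$.
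\end{description}
If $\int_0^\infty e^{-\kappa t}\|g(t,0,0,0)\|_p\,dt<\infty$, then (\ref{bsde}) has exactly one $L^p$-solution on $[0,\infty)$ with $e^{-\kappa t}\|Y(t)\|_p\to0$. It satisfies
\begin{equation}\label{bound}
\|Y(t)\|_p\le C\int_t^\infty e^{-\kappa(s-t)}\|g(s,0,0,0)\|_p\,ds.
\end{equation}
In particular, if $\kappa>0$ and $g(t,0,0,0)$ is bounded in $L^p$, there is exactly one $L^p$-solution that is bounded in $L^p$.
\end{theorem}

\begin{proof}
We first show that, in the notation of Section 2.1 and with $C$ independent of $T$,
\begin{equation}\label{stab}
\|D(t)\|_p\le C\,\mathcal R(t),\quad \mathcal R(t):=e^{-\kappa(T-t)}\|D(T)\|_p+\int_t^Te^{-\kappa(s-t)}\|\Delta\|_p\,ds.
\end{equation}

In case (a) this follows from (\ref{contr}), with $C=2$.

In case (b), take $q=\log_2(2+\Lambda/L^2)$ in Lemma \ref{lem:dual}, so that $\alpha-\gamma=\kappa$. We have $|w|\le(\Lambda+\beta)|m|$ and $2^{-q}(\Lambda+\beta)\le L^2+\beta/2$. Hence $|m|\le\frac32\mathcal R$. For $s\ge t$ it follows that
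\[
|h_3(s)|\le\tfrac32(\Lambda+\beta)\mathcal R(s)\le\tfrac32(\Lambda+\beta)e^{\kappa(s-t)}\mathcal R(t).
\]
Since $\rho_0>\kappa$, inserting this in (\ref{L2}) gives (\ref{stab}).

In case (c) we may take $\omega(x)=\Lambda x$. Then (\ref{Dh3}) gives $\E[Dh_3]\le\beta S+\Lambda F^2/4$. Let
\[
\varepsilon=L\sqrt{2/\Lambda},\qquad H=F^2+\varepsilon S,\qquad I=F+\varepsilon\sqrt S,
\]
so that $I^2\le(1+\varepsilon)H$. From (\ref{dF}) and (\ref{dS}),
\begin{align*}
-dH&\le\Big(-2\rho H+2LWI-\varepsilon W^2+\tfrac12\varepsilon\Lambda F^2+2I\|\Delta\|_2\Big)dt\\
&\le\Big(\big(-2\rho+L^2+L^2/\varepsilon+\tfrac12\varepsilon\Lambda\big)H+2\sqrt{(1+\varepsilon)H}\,\|\Delta\|_2\Big)dt.
\end{align*}
The coefficient of $H$ is $-2\kappa$. Since $\varepsilon S\le H\le(1+\varepsilon)S$, Gronwall's inequality for $\sqrt H$ gives (\ref{stab}).

Uniqueness follows from (\ref{stab}) by letting $T\to\infty$. For existence, let $Y^T$ be the solution on $[0,T]$ with terminal value $0$, and put $e(t)=\int_t^\infty e^{-\kappa s}\|g(s,0,0,0)\|_p\,ds$. Apply (\ref{stab}) first to $Y^T$ and zero, and then to $Y^{T'}$ and $Y^T$. For $t\le T\le T'$ we get
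\[
e^{-\kappa t}\|Y^T(t)\|_p\le Ce(t),\qquad e^{-\kappa t}\|Y^{T'}(t)-Y^T(t)\|_p\le C^2e(T).
\]
So $Y^T(t)$ has a limit $\xi(t)$ in $L^p$, and this limit satisfies (\ref{bound}). By (\ref{stab}), the solution on $[0,j]$ with terminal value $\xi(j)$ equals $\xi(t)$ at each $t\le j$. These solutions therefore extend one another, and together they form a solution on $[0,\infty)$.
\end{proof}

\begin{example}
For $g=-\alpha y+\beta n$, every multiple of $e^{(\alpha-\beta)t}$ is a solution. So the rate in (a) is optimal, and $\alpha>\beta$ is necessary for uniqueness of bounded solutions in this class.
\end{example}

\section{Necessity of the conditions}

We use two linear functions of $v$, each with its Girsanov measure $Q$ on finite time intervals.
\begin{itemize}
\item \emph{Brownian case:} $\psi(v)=Lz$. Under $Q$, the process $B$ has drift $L$.
\item \emph{Jump case:} $\psi(v)=7\int_Ek\,d\nu$, where $\mu:=\nu(E)\in(0,\infty)$, so that $L=7\sqrt\mu$. Under $Q$, the intensity of $N$ on $E$ is multiplied by $8$.
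\end{itemize}
In both cases the noise has independent increments under $Q$. For bounded $\xi$, the process $\E_Q[\xi|\F_t]$ is the $L^2$-solution of the BSDE with driver $\psi$.

\subsection{An oscillating solution}

Consider consecutive blocks $[t_j,t_{j+1}]$ of length $2u_j$, with midpoints $s_j$.

\begin{lemma}\label{lem:block}
Let $A_j$ be an event determined by the increments of the noise on $(t_j,s_j]$. Suppose that $p_j:=P(A_j)>0$ and $Q(A_j)\ge6p_j$. Then there are a predictable process $b$ and a solution $Y$ of (\ref{bsde}) on these blocks, with driver $\psi(v)-b(t)n$, such that
\begin{enumerate}
\item $b=0$ on $(t_j,s_j]$, and $0\le b\le1/(u_jp_j)$ on $(s_j,t_{j+1}]$;
\item $Y(t_j)=(-2)^{-j}$, and $|Y|\le2^{-j}/p_j$ on $[t_j,t_{j+1}]$;
\item $|\E[Y]|\le2^{-j}$ on $[s_j,t_{j+1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $c_j$ by $1-e^{-c_ju_j}=3p_j/Q(A_j)$. The right side is at most $\frac12$, so $c_ju_j<1$. Put $b=c_j\one_{A_j}/p_j$ on $(s_j,t_{j+1}]$ and $b=0$ elsewhere. On $[t_j,t_{j+1}]$ put
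\[
Y(t)=(-2)^{-j-1}\Big(1-\big(1-e^{-c_j(t_{j+1}-\max(t,s_j))}\big)\frac{Q(A_j|\F_t)}{p_j}\Big).
\]
The large bracket equals $1$ at $t_{j+1}$ and $1-3=-2$ at $t_j$, so the pieces fit together. On $[t_j,s_j]$ the process $Y$ is a bounded $Q$-martingale. On $[s_j,t_{j+1}]$ we have $Q(A_j|\F_t)=\one_{A_j}$. There $V=0$, $\E[Y(t)]=(-2)^{-j-1}e^{-c_j(t_{j+1}-t)}$ and $dY=b\,\E[Y]dt$. The bounds can be read off from these formulas.
\end{proof}

In the jump case we take $A_j=\{N((t_j,s_j]\times E)\ge1\}$. If $\mu u_j\le\frac1{14}$, then
\begin{equation}\label{poisson}
\frac{Q(A_j)}{p_j}=\sum_{i=0}^7e^{-i\mu u_j}\ge8-28\mu u_j\ge6,\qquad p_j\ge\frac{\mu u_j}2.
\end{equation}
So the lemma applies, with $b\le2/(\mu u_j^2)$ on the $j$th block.

\subsection{The discount rate}

\begin{theorem}\label{thm:rate}
In each of the following situations there is a predictable process $b$ with $0\le b\le\Lambda$ such that (\ref{bsde}), with driver $-\alpha y-b(t)n+\psi(v)$, has a nonzero bounded $L^2$-solution on $[0,\infty)$ in addition to the zero solution.
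\begin{description}
\item[(i)] Brownian case: $\Lambda/L^2$ exceeds an absolute constant, and $\alpha\le\frac19L^2\ln(\Lambda/L^2)$.
\item[(ii)] Jump case, with $L=7\sqrt\mu$: $\Lambda\ge8L^2$ and $\alpha\le\frac1{30}L\sqrt\Lambda$.
\end{description}
Thus the orders $\log\Lambda$ and $\sqrt\Lambda$ in Theorem \ref{thm:inf} cannot be improved.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:block} with $t_j=2ju$ for $j\ge0$, and with $p_j$ independent of $j$. Then $e^{\alpha t}Y(t)$ solves the stated equation. It is bounded if $\alpha\le1/(3u)$, because $e^{2/3}<2$. It remains to choose $u$ and $A_j$ so that $b\le\Lambda$.

For (i), let $u=3/(L^2\ln(\Lambda/L^2))$ and $A_j=\{L(B(s_j)-B(t_j))\ge2\}$. For large $\Lambda/L^2$ we have $Q(A_j)/p_j\ge e^{2-L^2u/2}\ge6$. The Gaussian tail estimate gives $p_j=(\Lambda/L^2)^{-2/3+o(1)}$, so that $1/(up_j)\le\Lambda$ for large $\Lambda/L^2$.

For (ii), let $u=\sqrt{2/(\mu\Lambda)}$. The condition $\Lambda\ge8L^2$ says that $\mu u\le\frac1{14}$, so (\ref{poisson}) gives $b\le\Lambda$. Finally $1/(3u)=L\sqrt\Lambda/(21\sqrt2)>L\sqrt\Lambda/30$.
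\end{proof}

\subsection{The modulus of continuity}

The next theorem shows that (\ref{test}) is necessary. It also shows that in Theorem \ref{thm:finite}(b) one can neither allow dependence on $k$ nor drop the Lipschitz condition in $y$.

\begin{theorem}\label{thm:nonunique}
Let $T>0$ and $\xi=0$.
\begin{description}
\item[(i)] Suppose that $\nu\ne0$ and that the modulus $\omega$ violates (\ref{test}). Then there is a driver, independent of $(y,z)$ and satisfying (I) and (IV) with $\alpha=\beta=0$, for which (\ref{bsde}) has two different bounded $L^2$-solutions.
\item[(ii)] There are bounded predictable processes $a,b\ge0$, depending only on $B$, such that (\ref{bsde}) has two different bounded $L^2$-solutions for the driver
\[
g=z-a(t)\,y^{1/3}-b(t)\,n^{1/3}.
\]
\end{description}
\end{theorem}

\begin{proof}
In both parts $0$ will be a solution. We build a second one on blocks that accumulate at $T$, and extend it to the left of the first block as a $Q$-martingale, with $a=b=0$ there. This process will be bounded and tend to $0$ uniformly as $t\uparrow T$, and $g-\psi$ will be bounded along it. It\^o's formula for $Y^2$ then bounds $\E\int_0^{t_j}|V|^2dt$ uniformly in $j$, so it is an $L^2$-solution on $[0,T]$.

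(i) We work in the jump case. Put $\Lambda_j=2^{j-1}\omega(2^{-j})$. The part of the integral in (\ref{test}) over $[2^{-j-1},2^{-j}]$ is at least $(8\Lambda_j)^{-1/2}$. Hence the numbers
\[
u_j=\max\big\{\sqrt{2/(\mu\Lambda_j)},\ j^{-2}\big\}
\]
are summable. Put $t_j=T-2\sum_{i\ge j}u_i$, and start from an index so large that $t_j>0$ and $\mu u_j\le\frac1{14}$ from then on. Take $b$ and $Y$ from Lemma \ref{lem:block}. By (\ref{poisson}), on the $j$th block we have $b\le\Lambda_j$ and $|Y|\le2^{1-j}j^2/\mu$. Define
\[
g(t,n,v)=\psi(v)-\sgn(n)\min\big\{b(t)|n|,\ \tfrac12\omega(|n|)\big\}.
\]
The minimum is a concave nondecreasing function of $|n|$ that vanishes at $0$, so it is subadditive. Therefore $g$ satisfies (I) and (IV). By concavity, $\Lambda_j|n|\le\frac12\omega(|n|)$ for $|n|\le2^{-j}$. Properties 1 and 3 of the lemma now show that $g=\psi(V)-b\,\E[Y]$ along $Y$.

(ii) We work in the Brownian case with $L=1$. Let $t_1=T/2$ and $u_j=cj^{-3/2}$ for $j\ge1$, with $c$ chosen so that $t_j\uparrow T$. Put
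\[
C_j=\{(-1)^jB(t_1)>0\},\qquad\eta_j=2\cdot\one_{\{B(s_j)>B(t_j)\}},\qquad\chi_j(s)=(s/u_j)^{3/2}.
\]
Then $\E[\eta_j]=1$, while $R_j:=\E_Q[\eta_j]\ge1+c'j^{-3/4}$ for some $c'>0$. Let $y_1=1$ and $y_{j+1}=-y_j/R_j$. We have $|y_j|\le C\exp(-c''j^{1/4})$ with $c''>0$, so the numbers $d_j=3|y_{j+1}|^{2/3}/(2u_j)$ are bounded. Note that $y_{j+1}\chi_j'=d_j(y_{j+1}\chi_j)^{1/3}$. Define
\[
Y(t)=\begin{cases}
y_{j+1}\big(\chi_j(t-t_j)\one_{C_{j+1}}-\E_Q[\eta_j|\F_t]\one_{C_j}\big),&t_j\le t\le s_j,\\[2pt]
y_{j+1}\big(\one_{C_{j+1}}-(1-\chi_j(t-s_j))\eta_j\one_{C_j}\big),&s_j\le t\le t_{j+1}.
\end{cases}
\]
The pieces fit together, with $Y(t_j)=y_j\one_{C_j}$.

On $(t_j,s_j]$ the process $Y$ is a $Q$-martingale on $C_j$, and it solves $dY=d_jY^{1/3}dt$ on $C_{j+1}$. So the equation holds there with $a=d_j\one_{C_{j+1}}$ and $b=0$. On $(s_j,t_{j+1}]$ we have $Z=0$ and $\E[Y(t)]=\frac12y_{j+1}\chi_j(t-s_j)$. So the equation holds there with $a=0$ and $b=2^{1/3}d_j\eta_j\one_{C_j}$.
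\end{proof}

\section{Optimal consumption with mean-field recursive utility}

We return to drivers that do not depend on $v$, in infinite horizon. The necessary maximum principle in \cite{AR} assumes differentiability of the backward state and a transversality condition for its adjoint process. Estimate (\ref{contr}) gives the derivative of the utility without these hypotheses.

\begin{lemma}\label{lem:grad}
Let $g^s(t,y,n)$, for $s$ near $0$, satisfy the assumptions of Theorem \ref{thm:inf}(a) with the same $\alpha$ and $\beta$, and let $Y^s$ be the solutions. Suppose that $\partial_yg^s$ and $\partial_ng^s$ are uniformly bounded and continuous in $(s,y,n)$, and that
\[
s^{-1}(g^s-g^0)(t,Y^0,\E[Y^0])\to\dot g\quad\text{in }L^1(e^{-\rho t}dt\otimes P)\text{ as }s\to0.
\]
With derivatives taken along $Y^0$, let
\begin{equation}\label{adj}
d\lambda=\big(\lambda\,\partial_yg^0+\E[\lambda\,\partial_ng^0]\big)dt,\qquad\lambda(0)=1.
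\end{equation}
Then $|\lambda(t)|\le e^{-(\alpha-\beta)t}$ a.s., whatever the bounds on the derivatives, and
\[
\frac{d}{ds}Y^s(0)\Big|_{s=0}=\E\int_0^\infty\lambda(t)\dot g(t)\,dt.
\]
\end{lemma}

\begin{proof}
Let $a\le-\alpha$ and $b\le\beta$ be bounded progressively measurable processes. Picard iteration gives an adapted, locally bounded solution of $d\lambda=(a\lambda+\E[b\lambda])dt$ with $\lambda(0)=1$. If $D$ is an $L^1$-solution for the driver $ay+bn+\Delta$, integration by parts gives
\begin{equation}\label{duality}
D(0)=\E\Big[\lambda(T)D(T)+\int_0^T\lambda\Delta\,dt\Big].
\end{equation}
Take $\Delta=0$ and an arbitrary $D(T)=\xi\in L^1(\F_T)$. Then (\ref{contr}) yields $|\E[\lambda(T)\xi]|\le e^{-\rho T}\|\xi\|_1$. Hence $|\lambda(T)|\le e^{-\rho T}$.

The process $D=Y^s-Y^0$ solves such a linear equation. Its coefficients $a^s,b^s$ are the averages of $\partial_yg^s,\partial_ng^s$ over the segment from $(Y^0,\E[Y^0])$ to $(Y^s,\E[Y^s])$, and $\Delta^s=(g^s-g^0)(t,Y^0,\E[Y^0])$. Let $\lambda^s$ be the corresponding adjoint process. Letting $T\to\infty$ in (\ref{duality}) gives
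\[
Y^s(0)-Y^0(0)=\E\int_0^\infty\lambda^s\Delta^sdt.
\]
By (\ref{contr}), $Y^s(t)\to Y^0(t)$ in $L^1$. So $a^s$ and $b^s$ converge boundedly in probability to the coefficients of (\ref{adj}), and Gronwall's inequality gives $\lambda^s(t)\to\lambda(t)$ in $L^1$. Divide by $s$, and use $|\lambda^s(t)|\le e^{-\rho t}$ and dominated convergence.
\end{proof}

Consider the cash flow of \cite[Section 5]{AR} with a linear mean-field drift,
\[
dX(t)=\big(c\,\E[X(t)]-\pi(t)\big)dt+dM(t).
\]
The noise $M$ may depend on the delayed state and on $\pi$, and we take it to be a martingale. The solvency requirement $\lim_{t\to\infty}e^{-ct}\E[X(t)]\ge0$ then reads
\begin{equation}\label{budget}
\E\int_0^\infty e^{-ct}\pi(t)\,dt\le X(0).
\end{equation}

\noindent\textbf{Assumption (VI)} The driver $g(t,y,n,\pi)$ is $C^1$ in $(y,n,\pi)\in\R^2\times(0,\infty)$. The functions $\partial_yg$, $\partial_ng$ and $\pi\partial_\pi g$ are bounded, and $\partial_yg\le-\alpha$, $\partial_ng\le\beta$ with $0\le\beta<\alpha$.

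\medskip
Let $\{\mathfrak G_t\}$ be a subfiltration satisfying the usual conditions. Call $\pi>0$ admissible if it is $\{\mathfrak G_t\}$-progressively measurable, satisfies (\ref{budget}), and has $\E\int_0^\infty e^{-\rho t}|g(t,0,0,\pi)|dt<\infty$. By Theorem \ref{thm:inf}(a), the utility $J(\pi)=Y^\pi(0)$ is defined for every admissible $\pi$.

\begin{corollary}
Assume (VI), let $\hat\pi$ maximize $J$, and let $\lambda$ solve (\ref{adj}) along $\hat\pi$. Then there is a constant $p_0$ such that, for a.e.\ $t$,
\[
\E\big[\lambda(t)\,\hat\pi(t)\,\partial_\pi g(t)\,\big|\,\mathfrak G_t\big]=p_0e^{-ct}\hat\pi(t)\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
Let $\eta$ be bounded and $\{\mathfrak G_t\}$-progressively measurable, with $\E\int_0^\infty e^{-ct}\hat\pi\eta\,dt=0$. Then $\hat\pi(1+s\eta)$ is admissible for small $|s|$. Since $\pi\partial_\pi g$ is bounded and $\rho>0$, Lemma \ref{lem:grad} applies with $\dot g=\eta\hat\pi\,\partial_\pi g$. So the linear functional $\eta\mapsto\E\int_0^\infty\lambda\hat\pi\,\partial_\pi g\,\eta\,dt$ vanishes on the kernel of $\eta\mapsto\E\int_0^\infty e^{-ct}\hat\pi\eta\,dt$, and is therefore a multiple of it. Taking optional projections gives the claim.
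\end{proof}

\begin{example}
Let $g=\ln\pi+g_0(t,y,n)$ satisfy (VI). Since $\E[\lambda(t)]>0$ near $t=0$, we have $p_0>0$. Any optimal consumption rate thus satisfies
\[
\hat\pi(t)=p_0^{-1}e^{ct}\,\E[\lambda(t)|\mathfrak G_t]\le p_0^{-1}e^{-(\alpha-\beta-c)t}.
\]
Equality holds for $g_0=-\alpha y+\beta n$. The exponent $\alpha-\beta-c$ found in the linear example of \cite{AR} therefore bounds optimal consumption for all these nonlinear drivers, however large the bound on $|\partial_ng_0|$.
\end{example}

\end{document}
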